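# The Exact Error of Noisy Dual Principal Component Pursuit at Every Relative Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Principal Component Pursuit (DPCP) finds a normal to a $d$-dimensional subspace of $\mathbb R^D$ from $N$ inliers and $M$ outliers. At noise level $\sigma$, the global optimality theorem of Ding et al. (2019) gives an angular error bound of order at least $\sqrt{d\sigma}$, however large the sample. We determine the error in the same model asymptotically, including its constant. The formula holds for every ratio $d/D$ and every noise level and, at fixed noise, for any $o(DN^2/d^2)$ outliers. We also prove a finite-sample bound of the same order with sub-Gaussian tails.

## 1. Introduction

DPCP (Tsakiris & Vidal, 2018) learns a subspace $\mathcal S\subset\mathbb R^D$ from unit vectors $x_1,\dots,x_n$, some of them outliers, by solving

$$\min_{\|b\|=1}\ f(b):=\sum_{i=1}^n|\langle x_i,b\rangle|. \tag{1}$$

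The error of a solution is its principal angle $\theta^*$ from $\mathcal S^\perp$.

For noiseless spherical data, Zhu et al. (2018) proved that $\theta^*=0$ with up to order $N^2/(dD\log^2D)$ outliers. Ding et al. (2019) extended this to noisy inliers, with an error bound that scales as $\sqrt\sigma$. Their bound does not vanish as $N$ grows, and it has no matching lower bound.

A sharp analysis must account for the fact that the target is a whole sphere of normals. The optimizer can use the $D-d$ dimensions of $\mathcal S^\perp$ to overfit, and uniform concentration bounds pay for all of them. We show that, to leading order, only the $d$ dimensions of $\mathcal S$ matter. The error is

$$r_*:=\sqrt{\frac\pi2}\;\frac{\sigma d}{\sqrt{DN}}\,\left(1+\frac{\sigma^2d}{D}+(1+\sigma^2)\frac{dM}{DN}\right)^{1/2}. \tag{2}$$

Our contributions are the following.

- Under an explicit sample-size condition, all global minimizers satisfy $\theta^*\le Cr_*$ with probability at least $1-C\mathrm e^{-d}$ (Theorem 1).
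- In high dimension, $\theta^*/r_*\to1$ in probability (Theorem 2). The ratio $d/D$ is unrestricted, and at fixed noise $N/D$ may diverge arbitrarily slowly.
- We compare $r_*$ with a lower bound for estimators that are told which points are inliers. At fixed noise and $M=o(DN/d)$, the gap is only a factor $\sqrt{\pi/2}$ (Proposition 1).

Proofs are in the appendices.

## 2. Global Optimality for Noisy DPCP

### 2.1. Background and motivation

We use the model of Ding et al. (2019), without their restriction $\sigma<1$.

**Definition 1 (Random spherical model).** Let $1\le d<D$ and $\sigma>0$, and let $P$ be the orthogonal projector onto $\mathcal S$. The inliers $x_1,\dots,x_N$ are $\mathcal N(0,\frac1dP+\frac{\sigma^2}DI)$ vectors scaled to unit length. The other $M=n-N$ points are uniform on the sphere. All points are independent.

Write $x^\parallel=Px$ and $x^\perp=x-Px$, and split the objective as $f=f_{\rm in}+f_{\rm out}$. The letters $e$ and $v$ always denote unit vectors of $\mathcal S$ and $\mathcal S^\perp$, respectively. A unit vector with principal angle $\theta(b)=\varphi\in[0,\pi/2]$ from $\mathcal S^\perp$ has the form

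$$b(\varphi;e,v)=e\sin\varphi+v\cos\varphi.$$

We compare it with the best exact normal through

$$m:=\min_vf(v),\qquad \Phi(\varphi):=m-\min_{\theta(b)=\varphi}f(b).$$

The angle of any global minimizer maximizes $\Phi$. Throughout, $c$ and $C$ are positive universal constants.

### 2.2. Geometric quantities and their concentrations

Set

$$\tau=\sigma\sqrt{\frac dD},\qquad \rho=\frac{\tau}{\sqrt{1+\tau^2}},\qquad \alpha^2=\frac{1+\tau^2}{(1+\sigma^2)d}.$$

An inlier has coordinates of typical size $\alpha$ in $\mathcal S$ and $\rho\alpha$ in $\mathcal S^\perp$. Note that $\rho^2\alpha^2\le 1/D\le\alpha^2\le1/d$. The gradient variance and the curvature of $f$ near $\mathcal S^\perp$ are measured by

$$K_{\rm in}=N\alpha^2,\quad K_{\rm out}=\frac MD,\quad K=K_{\rm in}+K_{\rm out},\quad \mu=\sqrt{\frac2\pi}\,\frac{N\rho\alpha}{\tau^2}.$$

With this notation $r_*=\sqrt{Kd}/\mu$. We also put

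$$L=\mu\rho,\qquad \Psi(\varphi)=\mu\varphi\min\{\varphi,\rho\},\qquad \Gamma=\begin{cases}\rho\sqrt{K_{\rm in}/D},&M<N,\\ \sqrt{K_{\rm out}/D},&M\ge N.\end{cases}$$

For $t\ge d$, our sample-size condition is that

$$\eta_t:=(1+\sigma^2)^2\left(\frac{D+t}N+\frac{d(t+\ell)M}{DN^2}\right),\qquad \ell:=\min\{D,\ \log\log(\mathrm e+1/\sigma)\}, \tag{3}$$

be small. The term $\ell$ matters only when $d\ll D$ and $\sigma$ is doubly exponentially small in $d$. Substituting the definitions gives

$$K_{\rm in}(D+t)\le2\eta_tL^2,\quad K_{\rm out}(t+\ell)\le2\eta_tL^2,\quad M\le2\eta_t\mu^2,\quad K/\Gamma\le C\sqrt{\eta_t}\,\mu. \tag{4}$$

For the last inequality, $K_{\rm in}/\Gamma\le\sqrt{K_{\rm in}D}/\rho$ always holds. Moreover $K_{\rm out}\le K_{\rm in}$ if $M<N$, and $K_{\rm out}/\Gamma=\sqrt M$ otherwise.

From now on we assume $\eta_d\le\eta_0$, where $\eta_0$ is a small universal constant. Let $\theta_0=c_0\rho$, with the universal constant $c_0\le1/2$ fixed in Appendix C.

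**Lemma 1.** *For $u\ge D$, with probability at least $1-C\mathrm e^{-u}$, all $\varphi,e,v$ satisfy*

$$f(b(\varphi;e,v))-f(v)\ge c\Psi(\varphi)-C\varphi\sqrt{Ku}. \tag{5}$$

*With probability at least $1-C\mathrm e^{-D}$, all $\varphi\ge\theta_0$ and all $e,v$ satisfy*

$$f_{\rm in}(b(\varphi;e,v))-f_{\rm in}(b(\theta_0;e,v))\ge cL(\varphi-\theta_0). \tag{6}$$

The fluctuation term in (5) is at least of order $\varphi\sqrt{KD}$, because the bound covers every $v$.

### 2.3. Geometry of the objective near the normals

To replace $D$ by $d$, we use the fact that few normals compete for the minimum. The next lemma says that a nearly optimal normal cannot align with an independent Gaussian vector.

**Lemma 2.** *Let $d\ge5$ and $u\ge1$. Let $h$ be a standard Gaussian vector in $\mathcal S^\perp$, independent of the data. With probability at least $1-C\mathrm e^{-u}$,*

$$\langle h,v\rangle^2\le C\left(u+\frac{f(v)-m}{\Gamma}\right)\quad\text{for all }v.$$

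An interpolation argument compares tilting $v$ towards $\mathcal S$ with adding such a Gaussian term to $f$. This yields the following growth bound.

**Lemma 3.** *Let $d\ge5$, $r>0$ and $u\ge d$. With probability at least $1-C\mathrm e^{-u}$, every unit vector $b$ with $\theta(b)\le r$ satisfies*

$$f(b)-m\ge c\Psi(\theta(b))-Cr\sqrt{Ku}-CKr^2/\Gamma.$$

At the scale $r_*$, the interpolation can be run in both directions without losing constants.

**Lemma 4.** *Suppose $d\to\infty$ and $\eta_d\to0$. For every fixed $A>0$,*

$$\sup_{0\le\zeta\le A}\left(\frac{\Phi(\zeta r_*)}{\mu r_*^2}-\zeta+\frac{\zeta^2}2\right)\le o_{\mathbb P}(1),\qquad \frac{\Phi(r_*)}{\mu r_*^2}\xrightarrow{\ \mathbb P\ }\frac12.$$

### 2.4. Global optimality

**Theorem 1 (Finite-sample error).** *Consider the model of Definition 1. Let $t\ge d$, with $t\ge D$ if $d\le4$, and suppose $\eta_t\le\eta_0$. With probability at least $1-C\mathrm e^{-t}$, every global minimizer of (1) satisfies*

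$$\theta^*\le C\sqrt{t/d}\;r_*.$$

**Theorem 2 (Exact error).** *Consider any sequence of parameters $(d,D,N,M,\sigma)$ with $d\to\infty$ and $\eta_d\to0$. For every $\varepsilon>0$, with probability tending to one, every global minimizer of (1) satisfies*

$$(1-\varepsilon)r_*\le\sin\theta^*\le(1+\varepsilon)r_*.$$

For fixed $\sigma$, the condition $\eta_d\to0$ means $N/D\to\infty$ and $M=o(DN^2/d^2)$. Formula (2) then shows two regimes. If $M\ll DN/d$, the outliers do not affect the leading term. If $M\gg DN/d$, the error is asymptotic to $\sqrt{\frac\pi2\sigma^2(1+\sigma^2)d^3M}\,/(DN)$.

## 3. Comparison with state-of-the-art

### 3.1. Comparison with Ding et al. (2019)

The closest earlier result is Theorem 2 of Ding et al. (2019), which concerns the same estimator and model. The table takes $d\ge5$ and fixed $\sigma<1$, and suppresses constants in the conditions.

| | Ding et al. (2019) | This paper |
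|---|---|---|
| Error | bound of order at least $\sqrt{d\sigma}$ | $O(r_*)$, asymptotically $r_*$ |
| Error bound as $N\to\infty$ | bounded away from zero | tends to zero if $\eta_d\to0$ |
| Outliers | $N^2/(dD\log^2D)$ | $DN^2/d^2$ |
| Informative when | $\sigma\lesssim1/d$ | no relation between $\sigma$ and $d$ is needed |

We require $N\gtrsim D$, whereas their statement asks for $N\gtrsim d$. Their deterministic and algorithmic theorems are not replaced by ours. We leave open the exact error when $\eta_d$ stays bounded away from zero, and whether $\ell$ can be dropped from (3).

### 3.2. Comparison with other least absolute deviations analyses

Ding et al. (2021) estimate a whole basis of $\mathcal S^\perp$ and prove tolerance of $O(N^2)$ outliers under noise. Their problem coincides with (1) for hyperplanes. Lerman & Zhang (2014) prove near recovery under spherically symmetric outliers. Stability under noise is also known for REAPER (Lerman et al., 2015), Fast Median Subspace (Lerman & Maunu, 2018) and geodesic gradient descent (Maunu et al., 2019). These results are upper bounds. To our knowledge, none identifies the error of (1).

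### 3.3. Comparison with an oracle

**Proposition 1.** *In the setting of Theorem 2, let $\mathcal S$ be uniformly random. Let $\hat b$ be any unit vector computed from the data, the inlier labels and the inliers before normalization. Put $r_{\rm or}^2=\tau^2(1+\tau^2)d/N$. Then $\mathbb P[\sin\theta(\hat b)\le(1-\varepsilon)r_{\rm or}]\to0$ for every $\varepsilon>0$.*

Here $r_{\rm or}$ is the usual first-order error of PCA, and

$$\frac{r_*^2}{r_{\rm or}^2}=\frac\pi2\left(1+\frac{K_{\rm out}}{K_{\rm in}}\right).$$

The factor $\pi/2$ is the classical cost of absolute deviations under Gaussian noise (Bassett & Koenker, 1978). The second factor is the cost of the outliers.

## Appendix A. Preliminaries and proof of Lemma 1

We use standard facts on $\psi_1$ and $\psi_2$ norms, Bernstein's inequality, VC classes, Dudley's inequality and sub-Gaussian sample covariances (Vershynin, 2018). We also use three further results.

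- **(T1)** Suppose $X_i$ are independent, and replacing $X_i$ by $X_i'$ changes $F(X_1,\dots,X_n)$ by at most $l_i(X_i)+l_i(X_i')$. Then $\|F-\mathbb EF\|_{\psi_2}^2\le C\sum_i\|l_i(X_i)\|_{\psi_2}^2$ (Maurer & Pontil, 2021, Theorem 3.1).
- **(T2)** Let $A_1,\dots,A_k$ be i.i.d. positive semidefinite matrices of order at most $D$, with mean $\Sigma$ and $\mathbb E(w^\top A_1w)^2\le36(w^\top\Sigma w)^2$ for all $w$. Then $\sum_iA_i\succeq(k-C\sqrt{kD})\Sigma$ with probability at least $1-\mathrm e^{-D}$ (Oliveira, 2013, Theorem 3.1).
- **(T3)** Let $h$ have an even density $\mathrm e^{-U}$ on a convex set, with $\nabla^2U\succeq I/2$. Then $\mathbb P[\langle h,w\rangle^2>4u]\le2\mathrm e^{-u}$ for every unit $w$ (strongly log-concave concentration; Ledoux, 2001).

Call an event *overwhelming* if it fails with probability at most $C\exp(-c\sqrt{ND})$. Since $N\ge D/\eta_0$, the square root of such a probability is at most $C\mathrm e^{-D}/N$.

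Let $\omega_1,\dots,\omega_n$ be i.i.d. uniform on the sphere and let $B_i=\|\omega_i^\parallel\|^2$. We represent outliers as $x_i=\omega_i$ and inliers as

$$x_i=\sqrt{\frac{1+\tau^2}{B_i+\tau^2}}\,\big(\omega_i^\parallel+\rho\,\omega_i^\perp\big). \tag{7}$$

The inlier density on the sphere is the angular Gaussian density, proportional to $(\tau^2+\|x^\perp\|^2)^{-D/2}$.

For every point, $|\langle x_i,v\rangle|\le|\langle\omega_i,v\rangle|$, so this coordinate has $\psi_2$ norm at most $C/\sqrt D$. For an inlier, $\|\langle x_i,e\rangle\|_{\psi_2}\le C\alpha$. This follows from rotation invariance in $\mathcal S$ if $\sigma\le1$, and from $B_i\ge0$ in (7) if $\sigma>1$. Hence all unit-direction marginals of an inlier have $\psi_2$ norm at most $C\alpha$.

For a subspace $\mathcal S_2\subset\mathcal S$ of dimension $d_2\ge1$, with projector $P_2$, put

$$\kappa_i=\|P_2x_i\|^2/d_2,\qquad\kappa=\sum_i\kappa_i.$$

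The $\psi_1$ norm of $\kappa_i$ is at most $C\alpha^2$ for inliers and $C/D$ for outliers. Since $K\ge n/D$,

$$\kappa\le CK\text{ is overwhelming},\qquad \mathbb E\kappa^2\le CK^2,\qquad\operatorname{Var}\kappa\le CK^2/N. \tag{8}$$

For a unit vector $w$, call $\omega$ *$w$-typical* if

$$cd/D\le\|\omega^\parallel\|^2\le Cd/D,\qquad\|P_2\omega\|^2\ge cd_2/D,\qquad|\langle\omega,w\rangle|\ge c/\sqrt D.$$

For suitable constants this has probability at least $0.9$. For a typical $\omega$, the prefactor in (7) is of order $\alpha\sqrt D$. By the VC inequality for slabs, the following event is overwhelming.

**(V)** For every unit $w$, at least half of the inliers have $w$-typical $\omega_i$. If $M\ge N$, the same holds for the outliers.

On (V) we have $m\ge cN\rho\alpha$, and also $m\ge cM/\sqrt D$ if $M\ge N$. In either case,

$$m\ge c\,\Gamma\sqrt{nD}. \tag{9}$$

**Proof of Lemma 1.** Write $x_e=\langle x,e\rangle$ and $x_v=\langle x,v\rangle$. The derivative of $|\langle x,b(\varphi;e,v)\rangle|$ in $\varphi$ equals its derivative along the rotation field $x_e\partial_{x_v}-x_v\partial_{x_e}$. Integrate by parts on the sphere, then symmetrize the sign of $x_e$. For an inlier this gives

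$$\frac{d}{d\varphi}\mathbb E|\langle x,b\rangle|=\mathbb E\frac{D\,x_ex_v|\langle x,b\rangle|}{\tau^2+\|x^\perp\|^2}=\mathbb E\frac{D|x_ex_v|\min\{|x_e|\sin\varphi,|x_v|\cos\varphi\}}{\tau^2+\|x^\perp\|^2}.$$

The denominator equals $\tau^2(1+\tau^2)/(B+\tau^2)$. Restricting to $\omega$ that are both $e$-typical and $v$-typical yields

$$\frac d{d\varphi}\mathbb Ef_{\rm in}(b)\ge c\mu\min\{\sin\varphi,\rho\cos\varphi\}. \tag{10}$$

The mean of $f_{\rm out}$ is constant on the sphere.

For a fixed unit $w$, let $X_w$ be the supremum over $b$ of the absolute deviation of $\sum_{i\le N}\operatorname{sign}\langle x_i,b\rangle\langle x_i,w\rangle$ from its mean. The uniform entropy bound for half-spaces, with envelope $|\langle x,w\rangle|$, gives $\mathbb EX_w\le C\sqrt{K_{\rm in}D}$ (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). By (T1) and a $\frac12$-net in $w$, we get $\sup_wX_w\le C\sqrt{K_{\rm in}u}$ with probability at least $1-\mathrm e^{-u}$, for $u\ge D$. The same holds for the outliers with $K_{\rm out}$.

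These bounds control the deviation of the derivatives in $\varphi$ from their means. The right side of (10) integrates to at least $c\Psi(\varphi)$ over $[0,\varphi]$, and to at least $cL(\varphi-\theta_0)$ over $[\theta_0,\varphi]$. This proves (5). It also proves (6), because $K_{\rm in}D\le2\eta_0L^2$. ∎

## Appendix B. Proof of Lemma 2

We hide $h$ in a weak rank-one deformation of the data, in the spirit of the subcritical spiked covariance model (Baik et al., 2005). We may assume $u\le D$, since otherwise a bound on $\|h\|^2$ suffices.

Write $x_i=z_i/\|z_i\|$ with $z_i=\xi_i^{-1/2}g_i^\parallel+g_i^\perp$. Here $g_i$ is standard Gaussian, $\xi_i=\rho^2$ for inliers, and $\xi_i=1$ for outliers. For a small constant $c_1\le1$, put

$$\epsilon=c_1/\sqrt{nD},\qquad T=(I+\epsilon hh^\top)^{1/2}\ \text{ on }\mathcal S^\perp.$$

Consider the observations $y_i=T^{-1}g_i^\perp$ and $R_i=\|z_i\|^2$. The variable $\chi_i=\|g_i^\parallel\|^2$ is chi-squared with $d$ degrees of freedom, and

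$$\chi_i=\xi_i\big(R_i-\|y_i\|^2-\epsilon\langle h,y_i\rangle^2\big).$$

A change of variables shows that the conditional density of $h$ given the observations is proportional to $\mathrm e^{-U}$, where

$$U(h)=\frac{\|h\|^2}2-\frac n2\log(1+\epsilon\|h\|^2)+\sum_i\left[\frac{(1-\xi_i)\epsilon}2\langle h,y_i\rangle^2-\frac{d-2}2\log\big(R_i-\|y_i\|^2-\epsilon\langle h,y_i\rangle^2\big)\right].$$

The function $U$ is even and its domain is convex. Moreover,

$$\nabla^2U\succeq(1-n\epsilon)I+\epsilon\sum_iw_iy_iy_i^\top,\qquad w_i=1-\xi_i+\frac{d-2}{R_i-\|y_i\|^2}. \tag{11}$$

The right side depends only on the observations. We show that it dominates $I/2$ with probability at least $1-C\mathrm e^{-D}$.

Condition on $h$ with $\|h\|^2\le CD$. Let $w_i^0=1-\xi_i+\xi_i(d-2)/\chi_i$. It is independent of $g_i^\perp$ and has mean $1$. Since $d\ge5$, its second moment is at most $3$ and $\mathbb E[(d-2)/\chi_i^2]\le1$. Also,

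$$0\le w_i^0-w_i\le(d-2)\,\epsilon\langle h,g_i\rangle^2/\chi_i^2.$$

Thus $A_i=w_ig_i^\perp g_i^{\perp\top}$ satisfies $(1-3\epsilon\|h\|^2)I\preceq\mathbb EA_i\preceq I$ and $\mathbb E(v^\top A_iv)^2\le9$. Apply (T2) to the inliers and the outliers separately. Using $T^{-2}\succeq(1-\epsilon\|h\|^2)I$ and $\epsilon\|h\|^2\le C\sqrt{D/n}$, we obtain

$$\sum_iw_iy_iy_i^\top\succeq(n-C\sqrt{nD})I,$$

with $C$ independent of $c_1$. For small $c_1$, the right side of (11) therefore dominates $I/2$.

Let $\hat v$ minimize $f(T^{-1}v)=\sum_i|\langle y_i,v\rangle|/\sqrt{R_i}$. It is a function of the observations. By (T3), $\langle h,\hat v\rangle^2\le4u$ with probability at least $1-C\mathrm e^{-u}$. For every $v$, homogeneity gives

$$\frac{f(v)}{\|Tv\|}\ge f(T^{-1}\hat v)\ge m\|T^{-1}\hat v\|\ge\frac m{\|T\hat v\|}.$$

Therefore $1+\epsilon\langle h,v\rangle^2\le(f(v)/m)^2(1+4\epsilon u)$. If $f(v)\le2m$, this implies

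$$\langle h,v\rangle^2\le16u+\frac{3(f(v)-m)}{\epsilon m}.$$

If $f(v)>2m$, the same bound follows from $\epsilon\|h\|^2\le1$. Finally, $\epsilon m\ge c\Gamma$ by (9). ∎

## Appendix C. Interpolation and proof of Lemma 3

### C.1. The interpolation identity

We adapt the soft-maximum interpolation used for Gaussian comparison (Guerra, 2003; Chatterjee, 2005). See Nourdin et al. (2014) for a non-Gaussian version.

Fix $\mathcal S_2\subset\mathcal S$ and let $V=\mathcal S_2^\perp$. Put $J_i=0$ for outliers, and for inliers put

$$J_i=\frac{D\kappa_i}{\tau^2+\|x_i^\perp\|^2}=\frac{D\|P_2\omega_i\|^2}{d_2\tau^2}.$$

The projection $\bar x$ of an outlier onto $V$ has density proportional to $(1-\|\bar x\|^2)^{d_2/2-1}$. For an inlier there is the extra factor $(\tau^2+\|x^\perp\|^2)^{-D/2}$. Since $\kappa_i=(1-\|\bar x_i\|^2)/d_2$, integration by parts gives

$$\mathbb E\big[\langle x_i+J_ix_i^\perp,w\rangle\,F\big]=\mathbb E[\kappa_i\,\partial_wF] \tag{12}$$

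for $w\in V$ and Lipschitz $F=F(\bar x_i)$. We may multiply both integrands by $\operatorname{sign}\langle x_i,b\rangle$ whenever $b\in V$ and $b\perp w$, because this sign is constant on lines parallel to $w$.

For $a$ in a finite index set, take deterministic paths of unit vectors $b_{ia}(s)\in V$ and scalars $c_a(s)$. Both are continuous on $[0,1]$ and $C^1$ on $[0,1)$. Take also vectors $p_a$ in a Euclidean space, and an independent standard Gaussian vector $h$ in that space. For $\lambda,\beta>0$, define

$$Z_a(s)=m-\sum_i|\langle x_i,b_{ia}(s)\rangle|+c_a(s)+\lambda\sqrt{1-s^2}\,\langle h,p_a\rangle,\qquad Z=\frac1\beta\log\sum_a\mathrm e^{\beta Z_a}.$$

Let $\nu[\cdot]$ average over independent indices $a,a'$ with weights $\nu_a=\mathrm e^{\beta(Z_a-Z)}$. Put $\psi_{ia}=\operatorname{sign}\langle x_i,b_{ia}\rangle$ and

$$\Delta_a=-\sum_iJ_i\psi_{ia}\langle x_i^\perp,\dot b_{ia}\rangle,\qquad \mathcal A=\frac12\,\nu\Big[\sum_i\kappa_i\psi_{ia}\psi_{ia'}\frac d{ds}\langle b_{ia},b_{ia'}\rangle\Big],\qquad \mathcal V=\frac12\,\nu\big[\|p_a-p_{a'}\|^2\big].$$

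Let $G$ be smooth with $0\le G'\le1$ and $0\le G''\le\beta G'$. Evaluate its derivatives at $Z$, and set $Y=\beta G'\mathcal V+G''\|\nu[p_a]\|^2\ge0$. We claim that

$$\frac d{ds}\mathbb EG(Z)=\mathbb E\big[G'\nu[\dot c_a-\Delta_a]\big]-\mathbb E\big[(\beta G'-G'')\mathcal A+G''\mathcal A_0\big]-\lambda^2s\,\mathbb EY, \tag{13}$$

where $|\mathcal A_0|\le\nu[\sum_i\kappa_i\|\dot b_{ia}^\perp\|]$.

Indeed, the derivative is $\mathbb E[G'\nu[\dot Z_a]]$. Apply (12) to each term $G'\nu_a\psi_{ia}\langle x_i,\dot b_{ia}\rangle$, with $w=\dot b_{ia}\perp b_{ia}$. The derivatives with respect to $x_i$ are

$$\partial_w\nu_a=\beta\nu_a\sum_{a'}\nu_{a'}\psi_{ia'}\langle w,b_{ia'}\rangle,\qquad\partial_wZ=\partial_wm-\sum_{a'}\nu_{a'}\psi_{ia'}\langle w,b_{ia'}\rangle,$$

and $|\partial_wm|\le\|w^\perp\|$. Symmetrizing in $a,a'$ gives the first two terms of (13). The last term comes from Gaussian integration by parts:

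$$\mathbb E_h\big[G'\nu[\langle h,p_a\rangle]\big]=\lambda\sqrt{1-s^2}\;\mathbb E_hY.$$

This identity also shows that, for every value of the data,

$$\mathbb E_hY\le\frac{W}{\lambda\sqrt{1-s^2}},\qquad W:=\mathbb E\max_a|\langle h,p_a\rangle|. \tag{14}$$

Now suppose that, for a constant $\Lambda$, a random variable $\Xi\ge0$ and all $i,a,a',s$,

$$\Big|\frac d{ds}\langle b_{ia},b_{ia'}\rangle\Big|\le\Lambda s\|p_a-p_{a'}\|^2,\qquad\|\dot b_{ia}^\perp\|\le\Lambda s\|p_a\|^2,\qquad\dot c_a-\Delta_a\le\Xi. \tag{15}$$

Since $\nu[\|p_a\|^2]=\mathcal V+\|\nu[p_a]\|^2$, the second integrand in (13) has absolute value at most $\Lambda s\kappa Y$. Take $G(y)=\beta^{-1}\log(1+\mathrm e^{\beta(y-z)})$, integrate (13) using (14), and let $\beta\to\infty$. For every $z$,

$$\mathbb E\big(\max_aZ_a(1)-z\big)_+\le\mathbb E\big(\max_aZ_a(0)-z\big)_++\mathbb E\Xi+\frac W\lambda\,\mathbb E(\Lambda\kappa-\lambda^2)_+. \tag{16}$$

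Approximation by finite subsets extends (16) to the compact index sets used below.

### C.2. One direction of tilt

Let $d\ge5$, $r\le\pi/2$ and $\gamma\ge0$. Write $\tilde\varphi=\min\{\varphi,\theta_0\}$ and $\tilde r=\min\{r,\theta_0\}$. Define

$$F_e=\max_{\varphi\le r,\ v}\Big[m-f_{\rm in}(b(\tilde\varphi;e,v))-f_{\rm out}(b(\varphi;e,v))+\frac\gamma2\tilde\varphi^2\Big]\ge0.$$

Fix $e$ and take $\mathcal S_2=\mathcal S\cap e^\perp$. Use the indices $a=(\varphi,v)$, with $p_a=\varphi v$ and $c_a=\gamma s^2\tilde\varphi^2/2$. Let $b_{ia}(s)=b(s\tilde\varphi;e,v)$ for inliers and $b_{ia}(s)=b(s\varphi;e,v)$ for outliers. Then $\max_aZ_a(1)=F_e$.

For an outlier, with $q=\langle v,v'\rangle$,

$$\langle b_{ia},b_{ia'}\rangle=\cos(s\varphi-s\varphi')-(1-q)\cos(s\varphi)\cos(s\varphi').$$

The derivative has absolute value at most

$$s\big[(\varphi-\varphi')^2+(\varphi^2+\varphi'^2)(1-q)\big]\le3s\|p_a-p_{a'}\|^2.$$

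The same bound holds for inliers, because $\varphi v\mapsto\tilde\varphi v$ is a contraction. Also $\|\dot b_{ia}^\perp\|\le s\varphi^2$. So we may take $\Lambda=3$.

Next, $\Delta_a=\tilde\varphi\sin(s\tilde\varphi)\sum_iJ_i\psi_{ia}\langle x_i,v\rangle$, and each inlier satisfies

$$\psi_{ia}\langle x_i,v\rangle\ge|\langle x_i,v\rangle|-2\tan(s\tilde\varphi)|\langle x_i,e\rangle|.$$

Hence (15) holds with

$$\Xi=\tilde r^2\big(\gamma-(1-\tilde r^2)I_1+3\tilde rI_2\big)_+,\qquad I_1=\min_v\sum_iJ_i|\langle x_i,v\rangle|,\qquad I_2=\sum_iJ_i|\langle x_i,e\rangle|.$$

Take $\lambda^2=CK$. By (8) and $W\le r\sqrt D$, the last term of (16) is at most $Cr\sqrt K\mathrm e^{-D}$. At $s=0$,

$$\max_aZ_a(0)\le\max_v\big[\lambda r|\langle h,v\rangle|-(f(v)-m)\big].$$

By Lemma 2, for every $u\ge1$ this is at most $z_u:=C(r\sqrt{Ku}+Kr^2/\Gamma)$ with probability at least $1-C\mathrm e^{-u}$. Integrating this tail in (16) gives

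$$\mathbb E(F_e-z_u)_+\le Cr\sqrt K\,\mathrm e^{-u}+\mathbb E\Xi,\qquad1\le u\le D. \tag{17}$$

On (V), $I_1\ge c\mu$. By Hölder's inequality, each inlier term of $I_2$ has $L^2$ norm at most $C\alpha/\tau^2$, so $\|I_2\|_{L^2}\le C\mu/\rho$. Each term is also bounded by

$$\frac{CD\sqrt{1+\tau^2}}{d\tau^2}\sqrt{B_i}\,|\langle\omega_i,e\rangle|,$$

whose $\psi_1$ norm is at most $C\sqrt{1+\sigma^2}\,\alpha/\tau^2$. Since $N/(1+\sigma^2)\ge\sqrt{ND}$, Bernstein's inequality shows that $I_2\le C\mu/\rho$ is overwhelming.

Now fix $c_0$ and $c_2$ so small that, for $\gamma=c_2\mu$, we have $\Xi=0$ on these events. We also have $\|\Xi\|_{L^2}\le CrL\le Cr\sqrt{KN}$. Thus $\mathbb E\Xi\le Cr\sqrt K\mathrm e^{-D}$, and Markov's inequality gives

$$\mathbb P\big[F_e>z_u+r\sqrt K\big]\le C\mathrm e^{-u}\qquad(\gamma=c_2\mu,\ 1\le u\le D). \tag{18}$$

### C.3. All directions of tilt

We use the symmetry argument of Schechtman (1989). Condition on all the $x_i^\perp$. Then $F_e$ is a fixed function of $(\langle x_i,e\rangle)_i$, and it is $r$-Lipschitz in each coordinate.

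Given $e$ and $e'$, condition also on all $\langle x_i,e+e'\rangle$. The variables $\langle x_i,e-e'\rangle$ are then independent and symmetric, with $\psi_2$ norms at most $C\|e-e'\|\|x_i^\parallel\|/\sqrt d$. The difference $F_e-F_{e'}$ is an odd function of them, so it has mean zero. By (T1), conditionally on the $x_i^\perp$,

$$\|F_e-F_{e'}\|_{\psi_2}\le Cr\|e-e'\|\Big(\sum_i\|x_i^\parallel\|^2/d\Big)^{1/2}.$$

Apply Dudley's inequality, and (8) with $\mathcal S_2=\mathcal S$. For $d\le u\le D$ and $0<\delta\le2$,

$$\mathbb P\Big[\max_{e,e'}|F_e-F_{e'}|>Cr\sqrt{Ku}\Big]\le C\mathrm e^{-u},\qquad\mathbb E\max_{\|e-e'\|\le\delta}|F_e-F_{e'}|\le Cr\sqrt{\delta Kd}. \tag{19}$$

**Proof of Lemma 3.** We may assume $r\le\pi/2$. If $u\ge D$, use (5). Otherwise, (18) and (19) give $\max_eF_e\le C(r\sqrt{Ku}+Kr^2/\Gamma)$ with probability at least $1-C\mathrm e^{-u}$. By (6), for $\varphi\le r$,

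$$f(b(\varphi;e,v))-m\ge\frac{c_2\mu}2\tilde\varphi^2+cL(\varphi-\theta_0)_+-F_e\ge c\Psi(\varphi)-F_e.\qquad∎$$

## Appendix D. Proof of Lemma 4

Here $r_*\sqrt{Kd}=\mu r_*^2$. By (4), $r_*=o(\rho)$ and $K/\Gamma=o(\mu)$. We first show that, whenever $d_2\to\infty$,

$$\mathbb E|\kappa-K|=o(K),\qquad\mathbb E\max_v\Big|\sum_iJ_i|\langle x_i,v\rangle|-\mu\Big|=o(\mu). \tag{20}$$

For an inlier, $\|x_i^\parallel\|^2/(d\alpha^2)$ lies between $1$ and $DB_i/d$. The latter tends to $1$ in $L^2$. Hence $\mathbb E\kappa=(1+o(1))K$, and (8) gives the first claim.

For the second claim, write

$$J_i|\langle x_i,v\rangle|=\frac{\rho\alpha\sqrt D}{\tau^2}\,X_i|\langle\omega_i,v\rangle|,\qquad X_i=\frac{D\|P_2\omega_i\|^2}{d_2}\sqrt{\frac{d/D+\tau^2}{B_i+\tau^2}}.$$

By the moments of the beta distribution, both factors of $X_i$ tend to $1$ in $L^4$. Also $\mathbb E\|\sum_{i\le N}\omega_i\omega_i^\top\|\le CN/D$. By Cauchy–Schwarz, replacing every $X_i$ by $1$ therefore costs $o(\mu)$ in expected supremum. Symmetrization and contraction bound the expected uniform deviation of $\sum_{i\le N}|\langle\omega_i,v\rangle|$ by $4\sqrt N=o(N/\sqrt D)$. Its mean is $(1+o(1))N\sqrt{2/(\pi D)}$. This proves (20).

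### D.1. The upper bound

Fix $\zeta>0$, and use $F_e$ with $r=\zeta r_*$ and $\gamma=\mu$. Eventually $r<\theta_0$, so

$$\max_eF_e=\max_{\varphi\le r}\big[\Phi(\varphi)+\mu\varphi^2/2\big].$$

By (20) and $r\,\mathbb EI_2=o(\mu)$, we have $\mathbb E\Xi=o(\mu r_*^2)$. Then (17) with $u=1$ gives $\mathbb EF_e=o(\mu r_*^2)$ for each fixed $e$.

Fix $k\ge2$ and split $\mathcal S$ into $k$ orthogonal blocks of nearly equal dimension. Choose one block and a unit vector $e_0$ in it. Let $\mathcal S_2$ be the complement of $e_0$ in the block, and let $\mathcal S'$ be the complement of the block in $\mathcal S$. Apply (16) with

$$a=(\varphi,e,v),\quad \varphi\le r,\quad e\in\mathcal S',\qquad b_{ia}(s)=b\big(\varphi;\,se+\sqrt{1-s^2}\,e_0,\,v\big),$$

and with $c_a=\mu\varphi^2/2$, $p_a=re\in\mathcal S'$ and $\lambda^2=K$. Here $\dot b_{ia}^\perp=0$ and

$$\Big|\frac d{ds}\langle b_{ia},b_{ia'}\rangle\Big|=s\sin\varphi\sin\varphi'\,\|e-e'\|^2.$$

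So (15) holds with $\Lambda=1$ and $\Xi=0$. Since $\max_aZ_a(0)=F_{e_0}+r\sqrt K\|h\|$,

$$\mathbb E\Big(\max_{e\in\mathcal S'}F_e-r\sqrt{Kd}\Big)_+\le\mathbb EF_{e_0}+r\sqrt K+r\sqrt{d/K}\,\mathbb E|\kappa-K|=o(\mu r_*^2).$$

Every $e$ is within $\sqrt{2/k}$ of a unit vector in one of the $k$ possible spaces $\mathcal S'$. Use (19) and then let $k\to\infty$. This gives

$$\max_{\varphi\le\zeta r_*}\big[\Phi(\varphi)+\mu\varphi^2/2\big]\le(\zeta+o_{\mathbb P}(1))\mu r_*^2.$$

Applying this on an arbitrarily fine finite grid of values of $\zeta$ proves the first assertion.

### D.2. The lower bound

Fix $\varepsilon\in(0,1/2)$, write $R=r_*$, and take $d_2=\lceil\varepsilon d\rceil$. Constants implicit in $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$. They do not depend on $s$, $\beta$ or the finite index set.

Use indices $a=(e,v)$ with $e\perp\mathcal S_2$, and set

$$b_{ia}=b_a=b(sR;e,v),\qquad c_a=0,\qquad p_a=R\,e\otimes v,\qquad\lambda^2=(1-\varepsilon)K.$$

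Write $q_1=\langle e,e'\rangle$, $q_2=\langle v,v'\rangle$ and $Q=\sum_i\kappa_i\psi_{ia}\psi_{ia'}$. With $G(y)=y$, identity (13) becomes

$$\frac d{ds}\mathbb EZ=-\mathbb E\nu[\Delta_a]-\beta sR^2\,\mathbb E\nu[H],\qquad H=\frac{\sin2sR}{2sR}Q(q_1-q_2)+\lambda^2(1-q_1q_2). \tag{21}$$

By (20), $\mathbb E\nu[\Delta_a]\le(1+o(1))s\mu R^2$. We bound the term containing $H$ in three steps.

*Step 1: a good event.* Let $\mathcal I$ be the set of inliers if $K_{\rm in}\ge K_{\rm out}$, and put $m_0=\rho\alpha$. Otherwise let $\mathcal I$ be the set of outliers, and put $m_0=D^{-1/2}$; in this case $M\ge N$.

For a small $\delta=\delta(\varepsilon)$, there is an event $\mathcal G$ of the data, with probability $1-O(1/N)$, on which the following hold for all $a,a',s$:

1. $(1-\varepsilon/4)K\le\kappa\le2K$.
2. $\sum_{i\in\mathcal I}\kappa_i|\langle x_i,b_a\rangle|\ge cKm_0$.
3. $Q\ge(1-\varepsilon/2)K$ whenever $q_2\ge1-\delta$.

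Item 1 follows from (8), (20) and Chebyshev's inequality. Item 2 follows from (7) and (V).

For item 3, an inlier has $\psi_{ia}=\operatorname{sign}\langle\omega_i,v+\rho^{-1}\tan(sR)e\rangle$. The same formula holds for an outlier with $\rho$ replaced by $1$. Since $R=o(\rho)$, the vectors corresponding to $a$ and $a'$ eventually make an angle at most $C\sqrt\delta$. By the VC inequality for wedges, $\psi_{ia}\psi_{ia'}\ne1$ for at most $C\sqrt\delta N$ inliers and at most $C\sqrt\delta\,n$ outliers. Chebyshev's inequality gives $\sum_{\rm in}\kappa_i^2\le CN\alpha^4$ and $\sum_{\rm out}\kappa_i^2\le Cn/D^2$. Cauchy–Schwarz then yields $\kappa-Q\le C\delta^{1/4}K$, which proves item 3.

On $\mathcal G$, we claim that

$$H\le(C/\delta)K(1-|q_2|). \tag{22}$$

This is immediate if $|q_2|\le1-\delta$. If $q_2\ge1-\delta$, use

$$q_1-q_2=(1-q_2)-(1-q_1),\qquad1-q_1q_2\le(1-q_1)+(1-q_2).$$

By item 3, the total coefficient of $1-q_1$ is eventually nonpositive, and (22) follows. The remaining case reduces to this one, because $H$ is unchanged under $(e',v')\mapsto(-e',-v')$.

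*Step 2: two sampled normals are nearly parallel.* Write $y_{ia}=\langle x_i,b_a\rangle$. Apply (12) with $w=v$ and $F=y_{ia}\nu_a$. Summing over $a$ and over $i\in\mathcal I$ gives

$$\beta\,\mathbb E\nu\Big[\sum_{i\in\mathcal I}\kappa_i\big(|y_{ia}|-q_2y_{ia}\psi_{ia'}\big)\Big]=\mathbb E\nu\Big[\sum_{i\in\mathcal I}\Big(\kappa_i-\frac{(1+J_i)\langle x_i,v\rangle y_{ia}}{\cos sR}\Big)\Big]. \tag{23}$$

Each summand on the left is at least $\kappa_i|y_{ia}|(1-|q_2|)$. For fixed $a$, each summand on the right has mean zero, by (12) with $F=y_{ia}$. For an inlier, the subtracted term equals

$$w_i\langle\omega_i,v\rangle\langle\omega_i,v+\rho^{-1}\tan(sR)e\rangle,\qquad w_i=\frac{(1+J_i)\tau^2}{B_i+\tau^2}\le1+\frac D{d_2}.$$

For an outlier it has the same form, with $w_i$ and $\rho$ replaced by $1$.

Apply the sample covariance bound to the sub-Gaussian vectors $\sqrt{w_i}\,\omega_i$, and a variance bound to $\sum_{\mathcal I}\kappa_i$. The right side of (23) is then $O(\sqrt{ND}/d)$ if $\mathcal I$ consists of inliers, and $O(\sqrt{M/D})$ otherwise. After division by $m_0$, these bounds become $O(\mu(1+\sigma^2)\sqrt{D/N})$ and $O(\sqrt M)$. Both are $o(\mu)$. By item 2 and (22),

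$$\beta\,\mathbb E\big[1_{\mathcal G}\,\nu[H]\big]\le o(\mu).$$

*Step 3: the complement of $\mathcal G$.* Since $|q_1-q_2|\le1-q_1q_2$, we have $\beta R^2\nu[H]\le(\kappa+\lambda^2)Y$. Here $W\le2R\sqrt D$ and $\mathbb E[(\kappa+\lambda^2)1_{\mathcal G^c}]=O(K/\sqrt N)$. By (14), the integrated contribution of $\mathcal G^c$ to (21) is $O(R\sqrt{KD/N})=o(\mu R^2)$.

Now integrate (21), let $\beta\to\infty$, and let the index set become dense. We obtain

$$\mathbb E\Phi(R)\ge\mathbb E\max_aZ_a(0)-\big(\tfrac12+o(1)\big)\mu R^2.$$

At $s=0$, choose $v$ with $f(v)=m$ and maximize over $e$. This gives

$$\mathbb E\max_aZ_a(0)\ge\lambda R\sqrt{d-d_2-1}=(1-\varepsilon-o(1))\mu R^2.$$

Since $\varepsilon$ is arbitrary, $X=\Phi(r_*)/(\mu r_*^2)$ satisfies $\liminf\mathbb EX\ge1/2$. By D.1, $(X-1/2)_+\to0$ in probability. By Lemma 3, this positive part is uniformly integrable. Hence $\mathbb E|X-1/2|\to0$. ∎

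## Appendix E. Proofs of the main results

**Proof of Theorem 1.** Write $\eta=\eta_t$. By (4), $K(t+\ell)\le4\eta L^2$.

If $t\ge D$, then (5) gives $\mu\min\{\theta^*,\rho\}\le C\sqrt{Kt}$. The right side is smaller than $L=\mu\rho$, so $\theta^*\le C\sqrt{Kt}/\mu$, as required. Assume from now on that $5\le d\le t<D$.

We first find a radius $\bar r$ such that $\theta^*\le\bar r$ with probability at least $1-C\mathrm e^{-t}$, and

$$Kr^2/\Gamma\le C\sqrt\eta\,\Psi(r)\quad(r\le2\bar r),\qquad\log(2\bar r/\rho)\le Ct\mathrm e^{\ell}. \tag{24}$$

*Case 1: $\tau\ge1$ or $M\le2\eta L^2$.* Take $\bar r=3\rho$. If $\tau\ge1$, then $\bar r\ge\pi/2$. Otherwise $KD\le4\eta L^2$, and (5) with $u=D$ gives $\theta^*\le\rho$. The bounds (24) follow from (4).

*Case 2: $\tau<1$ and $M>2\eta L^2$.* Now (4) implies $\ell<D$ and $M\ge DK_{\rm in}\ge N$. In particular $K/\Gamma\le2\sqrt M$.

Let $b_0$ minimize $f_{\rm out}$, with ties broken in a rotation-invariant way. It is uniform on the sphere and independent of the inliers. With probability at least $1-C\mathrm e^{-t}$, we have $\|Pb_0\|\le C\sqrt{t/D}$ and, by the $\psi_2$ bounds of Appendix A,

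$$f_{\rm in}(b_0)\le CN\big(\alpha\sqrt{t/D}+D^{-1/2}\big)\le CL\sqrt{(1+\sigma^2)t/D}.$$

A global minimizer $b^*$ satisfies $f_{\rm in}(b^*)\le f_{\rm in}(b_0)$, while (6) gives $f_{\rm in}(b^*)\ge cL(\theta^*-\theta_0)$. So we may take $\bar r=C\sqrt{(1+\sigma^2)t/D}\ge\rho$. Then $\bar r\sqrt M\le C\sqrt\eta L$ and $\bar r/\rho\le C\sqrt t\,(1+1/\sigma)$. Since $\Psi(r)=Lr^2/\max\{r,\rho\}$, these give (24).

In either case, let $r_j=2^jA\sqrt{Kt}/\mu$ for a large constant $A$. For each $j\ge1$ with $r_{j-1}<\bar r$, apply Lemma 3 at radius $r_j$ with

$$u_j=c_3\frac{\Psi(r_j)^2}{Kr_j^2}=c_3\min\{4^jA^2t,\ L^2/K\}.$$

Choose $c_3$ small, then $A$ large and $\eta_0$ small, so that $u_j\ge d$. Since $\Psi(r_{j-1})\ge\Psi(r_j)/4$, Lemma 3 and (24) give $f(b)>m$ whenever $r_{j-1}\le\theta(b)\le r_j$.

The failure probabilities of the scales with $r_j\le\rho$ sum to at most $C\mathrm e^{-t}$. There are at most $Ct\mathrm e^\ell$ other scales, and each fails with probability at most $C\mathrm e^{-2(t+\ell)}$. Thus $\theta^*\le A\sqrt{Kt}/\mu=A\sqrt{t/d}\,r_*$ with the stated probability. ∎

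**Proof of Theorem 2.** By Theorem 1 with $t=d$, all global minimizers have $\zeta^*:=\theta^*/r_*\le C$ with probability tending to one. Since $\Phi(\theta^*)\ge\Phi(r_*)$, Lemma 4 gives $\zeta^*-(\zeta^*)^2/2\ge1/2-o_{\mathbb P}(1)$ for all of them simultaneously. Hence $(\zeta^*-1)^2=o_{\mathbb P}(1)$. Finally $r_*\to0$, so $\sin\theta^*/r_*\to1$ as well. ∎

**Proof of Proposition 1.** The outliers are independent of $\mathcal S$. After rescaling, the unnormalized inliers are $z_i\sim\mathcal N(0,P+\tau^2I)$. With $\Sigma=\sum_iz_iz_i^\top$ and $g=1/(\tau^2(1+\tau^2))$, the likelihood is proportional to $\exp(g\operatorname{tr}(P\Sigma)/2)$.

Fix the observations, and put $b=\hat b$ and $s=\|Pb\|$. Decompose

$$\mathcal S=\operatorname{span}\big(sb+\sqrt{1-s^2}\,w\big)\oplus\mathcal S',$$

where $w\perp b$ is a unit vector and $\mathcal S'\perp b,w$. Under the uniform law, $s$ is independent of $(w,\mathcal S')$, and the sign of $w$ is symmetric. The posterior density of $s$ given $(\pm w,\mathcal S')$ is therefore proportional to

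$$s^{d-1}(1-s^2)^{(D-d-2)/2}\exp\Big(\frac{gs^2}2\big(b^\top\Sigma b-w^\top\Sigma w\big)\Big)\cosh\big(gs\sqrt{1-s^2}\;b^\top\Sigma w\big).$$

Let $\Theta=g(\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma))+2D$. The ratio of this density to $s^{d-1}\mathrm e^{-\Theta s^2/2}$ is nondecreasing on $[0,1/\sqrt2]$. So for $y\le1/\sqrt2$, the posterior probability of $s\le y$ is at most

$$\mathbb P[\chi_d^2\le\Theta y^2]\,\big/\,\mathbb P[\chi_d^2\le\Theta/2].$$

With probability tending to one, $\|\Sigma-N(P+\tau^2I)\|\le C(1+\tau^2)\sqrt{ND}=o(N)$. Then $\Theta=(1+o(1))gN=(1+o(1))d/r_{\rm or}^2$. Taking $y=(1-\varepsilon)r_{\rm or}\to0$ finishes the proof. ∎

## References

Baik, J., Ben Arous, G., and Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 2005.

Bassett, G. and Koenker, R. Asymptotic theory of least absolute error regression. *Journal of the American Statistical Association*, 73, 1978.

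Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

Ding, T., Zhu, Z., Ding, T., Yang, Y., Vidal, R., Tsakiris, M. C., and Robinson, D. P. Noisy dual principal component pursuit. *ICML*, 2019.

Ding, T., Zhu, Z., Vidal, R., and Robinson, D. P. Dual principal component pursuit for robust subspace learning: Theory and algorithms for a holistic approach. *ICML*, 2021.

Guerra, F. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 233, 2003.

Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.

Lerman, G. and Maunu, T. Fast, robust and non-convex subspace recovery. *Information and Inference*, 7, 2018.

Lerman, G., McCoy, M. B., Tropp, J. A., and Zhang, T. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15, 2015.

Lerman, G. and Zhang, T. $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation*, 40, 2014.

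Maunu, T., Zhang, T., and Lerman, G. A well-tempered landscape for non-convex robust subspace recovery. *JMLR*, 20, 2019.

Maurer, A. and Pontil, M. Some Hoeffding- and Bernstein-type concentration inequalities. arXiv:2102.06304, 2021.

Nourdin, I., Peccati, G., and Viens, F. Comparison inequalities on Wiener space. *Stochastic Processes and their Applications*, 124, 2014.

Oliveira, R. I. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

Schechtman, G. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*, Springer, 1989.

Tsakiris, M. C. and Vidal, R. Dual principal component pursuit. *JMLR*, 19, 2018.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

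Zhu, Z., Wang, Y., Robinson, D. P., Naiman, D., Vidal, R., and Tsakiris, M. C. Dual principal component pursuit: Improved analysis and efficient algorithms. *NeurIPS*, 2018.
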